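# Correct Bounds on Stationary Distributions from Arbitrary Guesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing sound iterative schemes for stationary distributions rely on subroutines that already deliver correct bounds. For finite Markov chains with known transition probabilities, we remove this requirement. Given an irreducible chain with $n$ states and $m$ transitions and any positive vector, we bound the vector's relative error in $O(m\log n)$ deterministic operations. The bound exceeds the true error by a factor of at most $nm$, however slowly the chain mixes. This yields a framework for reducible and partially explored chains that is correct for every numerical subroutine. We also give an adaptive stopping criterion for the power method. On aperiodic chains with mixing time $\tau$, it certifies precision $\varepsilon$ within $O(\tau\log(n/\varepsilon))$ matrix-vector products, without knowing $\tau$. Finally, our error test needs only $O(\log(n/\varepsilon))$ significant bits, while the mean payoff test and inductive bounds on visiting times can need $\Omega(n)$.

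## 1 Introduction

The *stationary distribution* of a Markov chain gives the long-run fraction of time spent in each state. Many methods produce approximations of it, including power iteration, Krylov methods, aggregation and simulation. The difficulty is knowing when to trust their output. If two parts of a chain exchange probability very slowly, a vector can be almost unchanged by a step and still be far from stationary.

Meggendorfer [1] showed that this effect leads a widely used model checker to wrong answers, and developed a sound framework with partial exploration. The main theorem of that work [1, Thm. 3] states that the framework is correct *provided that its numerical subroutines return correct and monotone bounds*. Termination is proved under convergence assumptions, without a rate. The bounds come from one mean payoff iteration per recurrent state and one reachability iteration per bottom component. The same work points out that no general adaptive stopping criterion for the power method is known.

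Mertens et al. [2] reduced the number of iterations to be run by using expected visiting times. They still need a special iteration that maintains bounds. In its basic form, this iteration takes linearly many steps even on rapidly mixing chains.

We show that the assumption on the subroutines can be dropped. A single unverified vector suffices to derive correct bounds, and these are tight as soon as the vector is accurate to $\varepsilon/\mathrm{poly}(n)$. The idea is to measure the imbalance of probability flow across cuts, relative to the flow on the cut itself. A weak connection is then examined on its own scale.

### 1.1 Contributions

For finite chains with known transition probabilities, we

- estimate the relative error of any positive vector on an irreducible chain within a factor $nm$, in $O(m\log n)$ operations (Theorem 1, Proposition 1),
- as our main result, give a framework with partial exploration that needs no correctness or monotonicity assumption on its subroutine, and bound its precision in terms of the subroutine's true error (Theorem 2),
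- provide an adaptive stopping criterion for the power method, which on aperiodic chains stops within a logarithmic factor of the mixing time (Theorem 3), and
- prove that the tests underlying [1] and [2] can need exponentially more significant bits than ours (Theorem 4).

### 1.2 Related Work

Closest to our work are [1] and [2]. Guessing and then verifying a vector is the idea of optimistic value iteration [3]. Checkable certificates are studied in [4,5] and, for long-run averages, in [6]. These approaches verify inequalities state by state. Section 5 shows a limitation of two such tests.

Classical perturbation bounds involve a condition number of the chain, such as an ergodicity coefficient [7]. Our Lemma 2 is of this kind. Computing the contraction factor alongside the iterates is inspired by sound value iteration [8].

Theorem 1 combines three known ideas. Stationary flows balance across cuts [9]. Stationary distributions are stable under small relative changes of the transition probabilities, as shown by O'Cinneide [10]. Routing residuals along a spanning tree, at a cost governed by its stretch, is standard for undirected Laplacian systems; see, e.g., [11]. To our knowledge, the resulting two-sided estimate for general chains is new.

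Fast solvers for directed Laplacians [12] and entrywise solvers [13] *produce* approximations. We do not claim a faster solver, and these algorithms can supply the guesses in our framework. Partial exploration through cores is due to [14]. Truncation bounds such as [15] use a Lyapunov function, which we do not assume.

## 2 Preliminaries

A *Markov chain* (MC) consists of a finite state set $S$ and a stochastic matrix $\delta$. We fix an initial state $\hat s$. A *transition* is a pair $(s,t)$ with $\delta(s,t)>0$. For a vector $x$ and a set $A$, we write $x(A)=\sum_{s\in A}x(s)$, and similarly $\delta(s,A)$. The restriction of $x$ to $A$ is $x|_A$. A *sweep* multiplies one vector by $\delta$, from either side.

**Stationary Distribution.** The limit $\Pi=\lim_k\frac1k\sum_{i<k}\delta^i$ exists and satisfies $\Pi\delta=\delta\Pi=\Pi^2=\Pi$. We want its row $\pi=\Pi(\hat s,\cdot)$.

A *bottom strongly connected component* (BSCC) is a strongly connected set that no transition leaves. An MC is *irreducible* if $S$ is a BSCC. Each BSCC $R$ has a unique stationary distribution $\pi_R$, which is positive on $R$. Writing $\Diamond R$ for the event of reaching $R$, we have
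$$\pi(s)=\Pr[\Diamond R]\cdot\pi_R(s)\qquad(s\in R),\tag{1}$$
and $\pi$ vanishes outside the BSCCs [16, Chp. 10].

> **Problem Statement.** Given an MC and $0<\varepsilon<1$, find $l,u$ with $l(s)\le\pi(s)\le u(s)$ and $u(s)-l(s)\le\varepsilon$ for every state $s$.

**Relative Error.** For an irreducible MC and a positive vector $x$, let
$$\operatorname{err}(x)=1-\frac{\min_s \pi(s)/x(s)}{\max_s \pi(s)/x(s)}.$$
This does not depend on the scaling of $x$, and it is zero exactly for multiples of $\pi$. For non-negative vectors $w$ and $w'\neq0$, the definition directly gives
$$\frac{\langle\pi,w\rangle}{\langle\pi,w'\rangle}\ge(1-\operatorname{err}(x))\frac{\langle x,w\rangle}{\langle x,w'\rangle}
\quad\text{and}\quad
\frac{\langle x,w\rangle}{\langle x,w'\rangle}\ge(1-\operatorname{err}(x))\frac{\langle\pi,w\rangle}{\langle\pi,w'\rangle}.\tag{2}$$

**Flows and Trees.** An assignment of numbers to transitions is a *circulation* if inflow equals outflow at each state. The net flow out of every set is then zero. A *spanning tree* is a set of transitions that forms a tree on $S$ when directions are ignored. It is *directed towards $s$* if every state reaches $s$ along it.

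**Lemma 1 (Markov chain tree theorem, see [17]).** *Let $q$ assign positive weights to the edges of a strongly connected directed graph. Then $x(s)q(s,t)$ is a circulation if and only if $x$ is a multiple of the vector*
$$s\mapsto\sum_{A\text{ directed towards }s}\ \prod_{e\in A}q(e),$$
*where $A$ ranges over spanning trees.*

The usual statement for stochastic matrices covers arbitrary weights, after scaling them down and adding self-loops.

**Precision.** A *$p$-bit number* has the form $a2^j$ with integers $a,j$ and $|a|<2^p$. We do not restrict the exponent $j$. Arithmetic is exact unless we specify $p$.

## 3 Building Blocks

In this section, the MC is irreducible, with $n$ states and $m$ transitions. We develop one test for relative error and one for absolute error.

### 3.1 Bounds in BSCCs through Cuts

Fix a positive vector $x$ and a spanning tree $T$. The *flow* of a transition is $f(s,t)=x(s)\delta(s,t)$.

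Removing $e=(s,t)$ from $T$ splits the states into two parts. Let $A_e$ be the part containing $s$. Let $\mathrm{out}_e$ and $\mathrm{in}_e$ be the total flow of *all* transitions leaving and entering $A_e$, respectively. Define
$$\theta_e=\frac{\mathrm{out}_e-\mathrm{in}_e}{f(e)},\qquad
\Theta_T(x)=\sum_{e\in T}|\theta_e|,\qquad
\operatorname{str}_T(x)=\sum_{e\in T}\frac{\mathrm{out}_e+\mathrm{in}_e}{f(e)}.$$

**Theorem 1.** *For every irreducible MC, positive vector $x$ and spanning tree $T$,*
$$\operatorname{err}(x)\le\Theta_T(x)\le\operatorname{str}_T(x)\cdot\operatorname{err}(x).$$
*If $T$ maximizes $\sum_{e\in T}f(e)$, then $\operatorname{str}_T(x)\le(n-1)m$.*

*Proof.* For the first inequality, we may assume $\Theta_T(x)<1$. Then $r_e=1-\theta_e$ is positive for all $e\in T$. Let $q(e)=r_e\delta(e)$ for $e\in T$, and $q(e)=\delta(e)$ otherwise.

Replacing $\delta$ by $q$ lowers the flow on $e\in T$ by $\mathrm{out}_e-\mathrm{in}_e$. No other tree transition crosses the cut of $e$, so the net flow out of $A_e$ becomes zero. Root $T$ anywhere. Every proper subtree is some $A_e$ or its complement, so every subtree has net outflow zero. Subtracting the subtrees of its children, so does every single state. Thus $x(s)q(s,t)$ is a circulation.

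By Lemma 1, $x$ and $\pi$ are proportional to the tree sums for $q$ and $\delta$, respectively. Passing from $\delta$ to $q$ multiplies each summand by the product of a subset of the $r_e$. This product lies between $\prod_e\min(1,r_e)$ and $\prod_e\max(1,r_e)$. Hence
$$1-\operatorname{err}(x)\ge\prod_{e\in T}\min(r_e,1/r_e)\ge\prod_{e\in T}(1-|\theta_e|)\ge1-\Theta_T(x).$$

For the second inequality, let $\eta=\operatorname{err}(x)$. Choose a multiple $\pi'$ of $\pi$ with $(1-\eta)x\le\pi'\le x$. Its flow $f'$ is a circulation and satisfies $0\le f-f'\le\eta f$. So $\mathrm{out}_e-\mathrm{in}_e$ equals the net flow of $f-f'$ out of $A_e$, which is at most $\eta(\mathrm{out}_e+\mathrm{in}_e)$ in absolute value. Dividing by $f(e)$ and summing proves the inequality.

Finally, let $T$ have maximum weight. Any transition crossing the cut of $e$ has flow at most $f(e)$, since it could otherwise replace $e$. Thus each of the $n-1$ terms of $\operatorname{str}_T(x)$ is at most $m$. ∎

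We write $\Theta(x)$ for the value obtained from a tree of maximum weight.

**Example.** Consider the chain of [1, Fig. 2], with a small parameter $\alpha>0$. Its non-loop transitions are
$$\delta(1,2)=\delta(4,3)=\tfrac12,\quad\delta(2,1)=1-\alpha,\quad\delta(2,3)=\alpha,\quad\delta(3,2)=2\alpha,\quad\delta(3,4)=1-2\alpha.$$
One sweep changes each entry of $x=(2,1,1,2)$ by at most $2\alpha$. However, $\pi$ is proportional to $(4-4\alpha,2,1,2-4\alpha)$, so $\operatorname{err}(x)=\frac12+\alpha$. Our test selects the transitions $(1,2)$, $(3,2)$, $(4,3)$ and reports $\Theta(x)=\frac12+3\alpha$.

*Remark 1.* If each transition has length $1/f(e)$, then $\operatorname{str}_T(x)$ is the total stretch of $T$. Every connected weighted graph has a spanning tree of total stretch $O(m\log n\log\log n)$, computable in time of the same order [18]. With such a tree, the loss in Theorem 1 is nearly linear in $m$.

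### 3.2 Evaluating the Test

In exact arithmetic, $\mathrm{out}_e-\mathrm{in}_e$ is the sum of $x-x\delta$ over $A_e$. With rounding, large flows inside $A_e$ could hide the small flow across the cut. We avoid this by summing only transitions that cross the cut.

**Proposition 1.** *For $n\ge2$, the value $\Theta(x)$ can be computed deterministically with $O(m\log n)$ operations, two passes over the transitions, and $O(n\log n)$ stored numbers.*

*Moreover, there is an absolute constant $C$ such that the following holds. If $2^p\ge Cm$, the same computation in $p$-bit interval arithmetic, with inputs rounded outwards to $p$ bits, yields a number $\widetilde\Theta$ with*
$$\operatorname{err}(x)\le\widetilde\Theta\le2nm\cdot\operatorname{err}(x)+Cnm^22^{-p}.$$

The proof is in Appendix A.1. Rounding $\pi$ to $p$ bits gives relative error $O(2^{-p})$. Hence every irreducible MC has a vector of $O(\log(n/\varepsilon))$-bit numbers that is certified to relative precision $\varepsilon$ by arithmetic with that many bits.

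### 3.3 Absolute Bounds through One Column

A small relative error requires accuracy even in very rare states. For absolute error we can avoid this, at the price of additional sweeps. The first part of the following lemma is Doeblin's contraction argument. Let
$$d(k)=\max_s\|\delta^k(s,\cdot)-\pi\|_1.$$

**Lemma 2.** *Let $y$ be a distribution, $z$ a state, and $\gamma=\min_s\delta^k(s,z)$. Put*
$$b=\min\bigl(2,\ \|y\delta^k-y\|_1/\gamma\bigr),$$
*with $b=2$ if $\gamma=0$. Then $\|y-\pi\|_1\le b$. If $y=y_0\delta^k$ for a distribution $y_0$, and $z$ maximizes $y$, then also $b\le4n\,d(k)$.*

*Proof.* Subtracting $\gamma$ from column $z$ of $\delta^k$ leaves a non-negative matrix with row sums $1-\gamma$. Since $w=y-\pi$ sums to zero, this does not change $w\delta^k$. Therefore $\|w\delta^k\|_1\le(1-\gamma)\|w\|_1$, and
$$\|y\delta^k-y\|_1=\|w\delta^k-w\|_1\ge\gamma\|w\|_1.$$
This proves the first claim.

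The second claim is trivial if $d(k)\ge1/(2n)$, so assume otherwise. Both $y$ and $y\delta^k$ are convex combinations of rows of $\delta^k$. They are thus within $d(k)$ of $\pi$, and $\|y\delta^k-y\|_1\le2d(k)$.

Distributions at distance at most $d(k)$ differ by at most $d(k)/2$ in each entry. As $y(z)\ge1/n$, we obtain
$$\gamma\ge\pi(z)-d(k)/2\ge1/n-d(k)\ge1/(2n).$$
Together, $b\le4n\,d(k)$. ∎

## 4 Certified Computation with Partial Exploration

We now return to general MCs, of which only a part may be explored. We first present the framework and then treat the power method.

### 4.1 The Framework

A *region* is a set $P\ni\hat s$ whose states are all reachable from $\hat s$ within $P$. We only read transitions starting in $P$. Let $\mathcal B$ be the set of BSCCs contained in $P$, and let $U=P\setminus\bigcup\mathcal B$.

For $R\in\mathcal B$, let $a(R)$ be the probability of reaching $R$ without leaving $P$. Let $\lambda$ be the probability of ever leaving $P$. Since $U$ contains no BSCC, runs almost surely leave $U$, and so
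$$\lambda+\sum_{R\in\mathcal B}a(R)=1.\tag{3}$$

We express the values $a(R)$ through one more stationary distribution. This uses the classical connection to expected visiting times, which [2] applies in the opposite direction. If $U\ne\emptyset$, the *restart chain* on $U$ redirects all transitions leaving $U$ to $\hat s$. It is irreducible, and its stationary distribution is proportional to the expected numbers of visits before leaving $U$ (Appendix A.2).

We call the restart chain and the BSCCs in $\mathcal B$ the *blocks* of $P$. A *guess* is a region $P$ together with any positive vector $x$ on $P$. It suggests the reachability probabilities
$$\tilde a(R)=\frac{\sum_{s\in U}x(s)\,\delta(s,R)}{\sum_{s\in U}x(s)\,\delta(s,S\setminus U)}.$$
For a block $K$, let $\eta_K=\operatorname{err}(x|_K)$ be the true error of the guess on that block. The algorithm does not know these errors.

**Algorithm 1: Certification Framework**

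*Input:* MC, initial state $\hat s$, precision $\varepsilon$, procedure Guess.

1. Obtain $(P,x)$ from Guess. Compute $\mathcal B$ and $U$.
2. For each block $K$, set $c_K\gets\max(0,1-\Theta(x|_K))$.
3. For $s\in R\in\mathcal B$, set $l(s)\gets c_U\,\tilde a(R)\cdot c_R\,x(s)/x(R)$. Elsewhere, $l(s)=0$.
4. Set $G\gets1-l(S)$.
5. If $G\le\varepsilon$, return $l$ and $u=l+G$. Otherwise, go to Step 1.

If $U=\emptyset$, then $P$ is a single BSCC, and we set $\tilde a(P)=c_U=1$ and $\eta_U=0$.

**Theorem 2.** *Consider any round of Algorithm 1 on a finite MC, with an arbitrary guess $(P,x)$. Let $n=|P|$, and let $m$ be the number of transitions starting in $P$. Apart from the call to Guess, the round takes $O(m\log(n+1))$ operations, and the following hold.*

1. *For every $A\subseteq S$, we have $l(A)\le\pi(A)\le l(A)+G$. In particular, any returned result is correct.*
2. *If $\lambda=0$, then $l(s)\le\pi(s)\le l(s)/(c_Uc_R)^2$ for all $s\in R\in\mathcal B$ with $c_Uc_R>0$.*
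3. *The certified precision satisfies*
$$G\le\lambda+nm\,\eta_U+\sum_{R\in\mathcal B}a(R)\min(1,\,nm\,\eta_R).$$

*In particular, the algorithm stops as soon as $\lambda\le\varepsilon/2$ and $\eta_K\le\varepsilon/(4nm)$ for all blocks $K$.*

The proof is in Appendix A.2. In contrast to [1, Thm. 3], guesses need not be bounds, and successive guesses need not be related. Item 3 weights each BSCC by the probability of reaching it, so unlikely BSCCs may be guessed badly.

The theorem has three immediate consequences for a fixed region with $\lambda\le\varepsilon/2$.

- Every method that converges on the blocks yields a sound, terminating algorithm. Counting visits in simulations of the blocks gives one that never errs and terminates almost surely.
- If all errors after $k$ iterations are at most $D\rho^k$ with $D\ge1$ and $0<\rho<1$, then $\lceil\log(4Dnm/\varepsilon)/\log(1/\rho)\rceil$ iterations suffice. Neither $D$ nor $\rho$ has to be known.
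- A randomized solver that achieves error $\varepsilon/(4nm)$ on all blocks with probability at least $1/2$ becomes a zero-error algorithm, using at most two calls in expectation.

*Remark 2.* The term $\lambda$ is unavoidable if nothing is known outside $P$: all runs leaving $P$ might end in either of two unseen absorbing states. For the same reason, we return $u(s)=G$ outside the known BSCCs. The value $0$ used there in [1, Alg. 3] is within $\varepsilon$ of $\pi(s)$, but need not be an upper bound.

### 4.2 Stopping the Power Method

For an irreducible aperiodic MC, the condition $\Theta(x)\le\varepsilon$ is already an adaptive stopping criterion for power iteration. It holds as soon as the iterate $x$ is positive and has relative error at most $\varepsilon/(nm)$. We now use Lemma 2 to obtain a criterion that does not wait for relative accuracy in rare states. All BSCCs are handled in the same vectors.

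**Algorithm 2: Certified Power Method**

*Input:* MC, region $P$, precision $\varepsilon$. For $k=1,2,4,\dots$ do the following.

1. Apply $k$ sweeps to the point mass at $\hat s$, discarding mass that leaves $P$. Let $x$ be the part of the result that lies in $\bigcup\mathcal B$.
2. Compute $y\gets x\delta^k$ and $y'\gets y\delta^k$.
3. In each $R\in\mathcal B$, choose one state maximizing $y$. Let $Z$ be the set of these states, and compute $v\gets\delta^k\mathbf 1_Z$.
4. For each $R\in\mathcal B$, set $\gamma_R\gets\min_{s\in R}v(s)$ and $b_R\gets\min\bigl(2y(R),\|(y'-y)|_R\|_1/\gamma_R\bigr)$. If $\gamma_R=0$, use $b_R=2y(R)$.
5. Set $E_k\gets1-y(S)+\sum_Rb_R$. If $E_k\le\varepsilon/2$, return the bounds $y\pm E_k$, clipped to $[0,1]$.

Let $\mu(k)=1-x(S)$ be the probability of not reaching a BSCC in $\mathcal B$ within $k$ steps inside $P$. Let $d_R(k)$ be the quantity $d(k)$ of Section 3.3 for the BSCC $R$.

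**Theorem 3.** *For every finite MC and region $P$, each round of Algorithm 2 satisfies*
$$\|y-\pi\|_1\le E_k\le\mu(k)+\sum_{R\in\mathcal B}a(R)\min\bigl(2,\,4|R|\,d_R(k)\bigr).$$
*Suppose in addition that $P=S$, $|S|=n$, and all BSCCs are aperiodic. Define the mixing time*
$$\tau=\min\Bigl\{k\ge1:\max_s\|\delta^k(s,\cdot)-\Pi(s,\cdot)\|_1\le\tfrac12\Bigr\}.$$
*Then the algorithm stops within $16\tau\lceil\log_2(10n/\varepsilon)\rceil$ sweeps and stores a constant number of vectors.*

The proof is in Appendix A.3. Aperiodicity can be enforced by passing to $(I+\delta)/2$, which has the same $\pi$. The parameter $\tau$ then refers to that chain.

*Remark 3.* No sound rule that sees only the forward iterates achieves this bound. On states $0,\dots,n-1$, let each $i<n-1$ move to $0$ or to $i+1$ with probability $\frac12$ each. If $n-1$ moves to $0$, then $\tau\le2$ and $\pi(0)\ge\frac12$. If $n-1$ is absorbing, then $\pi(0)=0$. Starting from $0$, both chains have the same iterates for $n-1$ steps.

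## 5 Comparison with Existing Tests

We compare our tests analytically with those of [1] and [2]. We have not run experiments.

**Number of Sweeps.** Consider the lazy random walk on a regular expander with $n$ states, where $\pi$ is uniform. Here $d(k)\le\sqrt n\,\rho^k$ for a constant $\rho<1$. By Theorem 3, Algorithm 2 takes $O(\log(n/\varepsilon))$ sweeps.

The method of [1] treats states one at a time. For $\varepsilon<\frac12$, it has to treat $\Omega(n)$ of them, since the untreated states could otherwise share half of the mass arbitrarily.

The basic iteration of [2] approximates the expected visits between two returns to a reference state. These sum to $n$, whereas the lower iterate after $k$ sweeps sums to at most $k$. Constant relative precision thus also takes $\Omega(n)$ sweeps.

**Required Precision.** One might try to obtain Theorem 2 by applying the existing tests to a good guess.

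- The *mean payoff test* of [1] for a state $t$ takes a vector $v$ and forms $\Delta=\mathbf 1_{\{t\}}+\delta v-v$. It concludes that $\min\Delta\le\pi(t)\le\max\Delta$.
- The *inductive test* for visiting times with reference state $z$ takes a vector $y$. It requires $y\delta\ge y$ outside $z$ for a lower bound, or $y\delta\le y$ outside $z$ for an upper bound. The lower iterates of [2], started from zero, satisfy the first condition.

With limited precision, no suitable guess need exist. Let $\mathsf W_h$ be the MC on $\{-h,\dots,h\}$ defined as follows. State $0$ moves to $\pm1$ with probability $\frac12$ each. Every other state moves one step towards $0$ with probability $\frac14$. With probability $\frac34$, it moves one step outwards, or stays if it is $\pm h$.

**Theorem 4.** *Let $h\ge4$. On $\mathsf W_h$, each of the following implies $p>h/2-1$.*

1. *Some vector of $p$-bit numbers achieves $\max\Delta-\min\Delta\le\frac1{12}$ in the mean payoff test for state $h$.*
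2. *Some positive vector $y$ of $p$-bit numbers with $\operatorname{err}(y)\le\frac12$ passes the lower or the upper inductive test, for any choice of reference state.*

The proof is in Appendix A.4. By Proposition 1, our test needs only $O(\log(h/\varepsilon))$ bits.

For example, on the 217 states of $\mathsf W_{108}$, no double-precision vector satisfies either condition. In contrast, rounding $\pi$ to double precision gives a vector $x$ with $\operatorname{err}(x)\le2^{-52}$. Each tree cut is crossed by two transitions, so Theorem 1 yields $\Theta(x)\le432\cdot2^{-52}<10^{-13}$.

## 6 Conclusion

We showed that sound approximation of stationary distributions of finite chains does not require sound numerical subroutines. The flow across $n-1$ cuts determines the relative error of a guess up to a polynomial factor that is independent of the transition probabilities. This removes the assumptions on the subroutines from the framework of [1] and makes its termination condition quantitative. We also obtained adaptive stopping criteria for the power method.

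We leave open how to choose the explored region, and the power method itself remains slow on slowly mixing chains. A natural next step is to combine our test with aggregation or Krylov methods in a model checker.

## A Proofs

### A.1 Proof of Proposition 1

In the first pass, read the transitions in batches of $n$. After each batch, use Kruskal's algorithm to keep a maximum spanning forest of the batch and the previous forest. A discarded transition is a lightest one on some cycle, so the final tree has maximum weight. This takes $O(m\log n)$ operations and $O(n)$ space.

Root the tree and tabulate the $2^j$-th ancestors of all states. Let the *segment* $(s,j)$ consist of the $2^j$ tree edges above $s$. Give each segment an upward and a downward accumulator, both initially zero.

A transition $(s,t)$ crosses exactly the cuts of the edges on the tree path from $s$ to $t$. This path first ascends and then descends. Using the ancestor table, we split both parts into $O(\log n)$ disjoint segments in $O(\log n)$ time. In the second pass, we add $f(s,t)$ to the corresponding accumulator of each of these segments.

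Next, for decreasing $j$, add the accumulators of each segment to those of its two halves. Each single edge $e$ then holds the total flow crossing its cut in either direction, i.e. $\mathrm{out}_e$ and $\mathrm{in}_e$. This proves the first claim.

Now consider $p$-bit interval arithmetic. Each flow is enclosed with relative error $O(2^{-p})$. We select $T$ using the lower endpoints. For sufficiently large $C$, every transition crossing the cut of $e$ then has true flow at most $2f(e)$. Hence
$$(\mathrm{out}_e+\mathrm{in}_e)/f(e)\le2m.$$

Both $\mathrm{out}_e$ and $\mathrm{in}_e$ are computed as sums of at most $m$ non-negative terms, so their relative error is $O(m2^{-p})$. The enclosure of $\theta_e$ therefore has width $O(m^22^{-p})$. Summing the $n-1$ upper bounds on $|\theta_e|$, each of size $O(m)$, adds a rounding error of $O(n^2m2^{-p})$. Since $n\le m$,
$$\Theta_T(x)\le\widetilde\Theta\le\Theta_T(x)+O(nm^22^{-p}).$$
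Theorem 1 applies to $T$ with $\operatorname{str}_T(x)\le2nm$, which completes the proof. ∎

### A.2 Proof of Theorem 2

*The restart chain.* Suppose $U\ne\emptyset$. Every state of $U$ is reachable from $\hat s$ within $P$. Such a path cannot enter a BSCC in $\mathcal B$, so it stays in $U$. In particular, $\hat s\in U$. Since $U$ contains no BSCC, every state of $U$ has a path out of $U$, and hence a path to $\hat s$ in the restart chain. So this chain is irreducible.

Let $g(s)$ be the expected number of visits to $s$ before leaving $U$. These numbers are finite and satisfy
$$g(t)=\mathbf 1_{\{\hat s\}}(t)+\sum_{s\in U}g(s)\delta(s,t)\quad(t\in U),\qquad\sum_{s\in U}g(s)\delta(s,S\setminus U)=1.$$
Together, these equations say that $g$ is invariant under the restart chain. Moreover, $a(R)=\sum_{s\in U}g(s)\delta(s,R)$.

We apply (2) to the restart chain, with $w(s)=\delta(s,R)$ and $w'(s)=\delta(s,S\setminus U)$. This gives
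$$a(R)\ge(1-\eta_U)\,\tilde a(R)\quad\text{and}\quad\tilde a(R)\ge(1-\eta_U)\,a(R).\tag{4}$$
By our convention, (4) also holds if $U=\emptyset$. Applying (2) to a BSCC $R$ gives, for $s\in R$,
$$\pi_R(s)\ge(1-\eta_R)\frac{x(s)}{x(R)}\quad\text{and}\quad\frac{x(s)}{x(R)}\ge(1-\eta_R)\,\pi_R(s).\tag{5}$$
Each block has at most $n$ states and $m$ transitions. So Theorem 1 yields
$$0\le c_K\le1-\eta_K\quad\text{and}\quad1-c_K\le\min\bigl(1,(n-1)m\,\eta_K\bigr).\tag{6}$$

*Item 1.* Let $s\in R\in\mathcal B$. The first parts of (4), (5) and (6), together with (1), show that
$$l(s)\le a(R)\pi_R(s)\le\Pr[\Diamond R]\,\pi_R(s)=\pi(s).$$
Elsewhere, $l(s)=0$. Thus $\pi-l$ is non-negative and has total mass $G$, which proves the claim.

*Item 2.* If $\lambda=0$, then $\pi(s)=a(R)\pi_R(s)$. The second parts of (4) and (5), with $c_K\le1-\eta_K$, give
$$\pi(s)\le\frac{\tilde a(R)}{c_U}\cdot\frac{x(s)}{c_R\,x(R)}=\frac{l(s)}{(c_Uc_R)^2}.$$

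*Item 3.* By (4),
$$1-G=c_U\sum_Rc_R\,\tilde a(R)\ge c_U\cdot(1-\eta_U)\cdot\sum_Rc_R\,a(R).$$
All three factors lie in $[0,1]$. So one minus their product is at most the sum of their distances from one. Using (3), we obtain
$$G\le(1-c_U)+\eta_U+\lambda+\sum_Ra(R)(1-c_R).$$
The claim follows from (6) and $(n-1)m+1\le nm$. Under the final hypothesis of the theorem, it gives $G\le\varepsilon/2+\varepsilon/4+\varepsilon/4=\varepsilon$.

*Running time.* The set $\mathcal B$ is found in linear time by Tarjan's algorithm, and all values $\tilde a(R)$ are found in one pass. The blocks are disjoint and have at most $m$ transitions in total, so Proposition 1 bounds the cost of Step 2. Outside $P$, the output is represented by the default values $l=0$ and $u=G$. ∎

### A.3 Proof of Theorem 3

No transition leaves a BSCC, so $y(R)=x(R)\le a(R)$ for every $R\in\mathcal B$. In particular, $1-y(S)=\mu(k)$. If $z$ is the state chosen in $R$, then $v(s)=\delta^k(s,z)$ for all $s\in R$.

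If $y(R)>0$, we apply Lemma 2 to the distribution $y|_R/y(R)$ and multiply by $y(R)$. This gives
$$\bigl\|y|_R-y(R)\pi_R\bigr\|_1\le b_R\le y(R)\min\bigl(2,4|R|\,d_R(k)\bigr).\tag{7}$$
If $y(R)=0$, then (7) is trivial.

By (1), the vector $\pi-\sum_Ry(R)\pi_R$ is non-negative, and its mass is $1-y(S)$. The triangle inequality and the left part of (7) give $\|y-\pi\|_1\le E_k$. The right part of (7) gives the upper bound on $E_k$.

Now let $P=S$ and let all BSCCs be aperiodic. Then $\delta^k\to\Pi$, so $\tau$ is finite. Let $D(k)$ be the largest $\ell_1$-norm of a row of $\delta^k-\Pi$. This matrix norm is submultiplicative, and
$$(\delta^j-\Pi)(\delta^k-\Pi)=\delta^{j+k}-\Pi=(\delta^j-\Pi)\delta^k.$$
Hence $D$ is submultiplicative and non-increasing. So $D(k)\le2^{-j}$ whenever $k\ge j\tau$ and $j\ge1$.

We have $d_R(k)\le D(k)$. Since $\pi$ vanishes outside the BSCCs, also $\mu(k)\le D(k)$. Thus $E_k\le5nD(k)$, which is at most $\varepsilon/2$ for all $k\ge k_0:=\tau\lceil\log_2(10n/\varepsilon)\rceil$.

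The last round therefore has $k<2k_0$, and the values of $k$ over all rounds sum to less than $4k_0$. Each round uses $4k$ sweeps and a constant number of vectors. ∎

### A.4 Proof of Theorem 4

The chain $\mathsf W_h$ satisfies detailed balance, with
$$\pi(0)=\frac1{2\cdot3^h-1},\qquad\pi(\pm i)=2\cdot3^{i-1}\pi(0)\quad(1\le i\le h).$$
In particular, $\frac13<\pi(h)\le\frac25$.

*Item 1.* The $\pi$-average of $\Delta$ is $\pi(h)$. By assumption, all entries of $\Delta$ therefore lie in $(\frac14,\frac12)$. At the two ends of the chain, this means
$$v(-h+1)-v(-h)=4\Delta(-h)\in(1,2),\qquad v(h)-v(h-1)=4(1-\Delta(h))\in(2,3).$$
A $p$-bit number of absolute value at least $2^{p+1}$ is a multiple of $4$. If $|v(h)|$ or $|v(-h)|$ were at least $2^{p+2}$, that entry and its neighbour would both be multiples of $4$, contradicting the differences above. So $v(h)-v(-h)<2^{p+3}$.

For $i<h$, detailed balance cancels all terms inside $\{s\le i\}$ and gives
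$$\sum_{s\le i}\pi(s)\Delta(s)=\pi(i)\,\delta(i,i+1)\,\bigl(v(i+1)-v(i)\bigr).$$
Thus $v$ is increasing. For $i=0$, the left side is at least $\frac18$, so $v(1)-v(0)\ge1/(4\pi(0))\ge3^h/4$.

Together, $2^{p+5}>3^h$. For $h\ge4$, this implies $p>h/2-1$.

*Item 2.* By symmetry, assume that the reference state satisfies $z\le0$. Choose $c>0$ with $c\pi\le y\le2c\pi$. For $0\le i<h$, consider the net flow
$$J_i=y(i)\delta(i,i+1)-y(i+1)\delta(i+1,i)=\sum_{t>i}\bigl((y\delta)(t)-y(t)\bigr).$$
The summands on the right are all non-negative or all non-positive, so $|J_i|\le|J_0|$. Both terms defining $J_0$ lie in $[0,c\pi(0)]$. Hence $|J_i|\le c\pi(0)$.

For $1\le i<h$, we have $4J_i=3y(i)-y(i+1)$. Both entries are $p$-bit numbers of size at least $c\pi(i)$. They are therefore integer multiples of a common power of two exceeding $c\pi(i)2^{-p}$. If $J_i\ne0$, it follows that
$$4c\pi(0)\ge4|J_i|>2c\cdot3^{i-1}\pi(0)\,2^{-p}.$$
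This means $3^{i-1}<2^{p+1}$, and thus $i\le p+1$. Consequently, $y(i+1)=3y(i)$ for all $p+2\le i<h$.

Suppose that $p\le h/2-1$. Then $y(h)=3^{h-p-2}y(p+2)$ with $h-p-2\ge p$. When $y(h)$ is written as an odd integer times a power of two, that integer is at least $3^p>2^p$. This contradicts $y(h)$ being a $p$-bit number. ∎
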